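# A SHORT PROOF OF FINITE-SAMPLE STABILITY FOR MULTI-TARGET KERNEL MEAN MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Target Kernel Mean Matching (MT-KMM) scores auxiliary datasets using gradients estimated from $m$ preview examples per dataset. Its main guarantee bounds the score error uniformly over target preferences, at rate $\widetilde O(m^{-1/2})$ for raw gradients and at a margin-dependent rate for signed gradients (SignGD). We prove both bounds from two short lemmas. The first controls the error of a preview gradient through the convexity of $\cosh\sqrt{x}$. The second treats the targets as fixed short positions in the portfolio, which reduces the perturbation analysis to one chain of inequalities. The proof uses only calculus, Cauchy–Schwarz and Markov's inequality, and it imports no concentration or stability result. It implies the original bounds with their explicit constants, improves the raw-gradient bound by at least a factor of two, and removes the model dimension from the logarithms.

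## 1 INTRODUCTION

Dataset scores for post-training are computed from small previews, so their usefulness depends on how much sampling noise can move them. Anonymous (2027) introduces MT-KMM and quantifies this effect in its Thm. 4.1 for raw gradients and Thm. 4.2 for SignGD. The explicit versions are its Thms. B.5 and B.6.

The original argument starts from a residual decomposition imported from Zeng et al. (2026) and then splits into two branches. For raw gradients, it adapts a second lemma of Zeng et al. This invokes the matrix Bernstein inequality, whose standard proof rests on Lieb's concavity theorem (Tropp, 2015). For SignGD, it builds a different high-probability event from Hoeffding's inequality and a union bound over all model coordinates. Each branch then estimates the Gram error and the target-alignment error separately.

This note makes three simplifications: **(i)** a convexity argument, proved in full, replaces matrix concentration; **(ii)** one event serves both representations, with no union bound over coordinates; and **(iii)** one quadratic form contains both redundancy and alignment, so a single estimate replaces the residual decomposition and the four error bounds. Each theorem then follows by substitution.

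## 2 RELATED WORK

**Stability of quadratic programs.** The stability of positive definite quadratic programs is classical (Daniel, 1973), and comparing the two first-order optimality conditions is the standard technique. Fan et al. (2012) combine an $\ell_1$ constraint with entrywise covariance errors in portfolio selection. Zeng et al. (2026) prove a single-target KMM bound of order $\widetilde O(BN/(\mu\sqrt m))$. Anonymous (2027), the closest work, allows several estimated targets and reduces $N$ to $\sqrt N$. We keep two of its ideas: the entrywise $\ell_1$ estimate, and the observation that only small coordinates can change sign.

**Concentration of vector averages.** Dimension-free tail bounds appear in Kallenberg & Sztencel (1991), Pinelis (1994) and Hayes (2005). They can also be derived from McDiarmid's inequality (Shawe-Taylor & Cristianini, 2004). The potential $\cosh\|\cdot\|$ that we use comes from Pinelis. Our comparison with a two-point distribution appears for centered vectors, and for a wider class of potentials, in Juškevičius & Šileikis (2026, Lemma 6). The scalar estimate that completes the step is the two-point case of Hoeffding's lemma (Hoeffding, 1963).

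Our adjustment is to make the comparison *before* centering. Centering first would enlarge the norm bound from $C$ to $2C$, which would fail to recover the original SignGD threshold for small failure probabilities. Avoiding this loss lets one event give both theorems at full strength.

## 3 PRELIMINARIES

**Setup.** We index the $N$ auxiliary datasets by $a=1,\dots,N$ and the $M$ targets by $a=N+1,\dots,N+M$. Dataset $a$ supplies $m$ i.i.d. per-example gradients in $\mathbb R^d$, with expectation $g_a$ and sample mean $\widehat g_a$. Previews of different datasets may be dependent. We write $\|\cdot\|$ for the Euclidean norm. With $\operatorname{sign}(0)=0$, the features are

$$
\text{raw: }\ \phi_a=g_a,\quad \widehat\phi_a=\widehat g_a;
\qquad\quad
\text{SignGD: }\ \phi_a=\frac{\operatorname{sign}(g_a)}{\sqrt d},\quad \widehat\phi_a=\frac{\operatorname{sign}(\widehat g_a)}{\sqrt d}.
$$

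**Scores.** For $i,j\le N$ and a preference $\alpha$ in the probability simplex $\Delta_M$, put $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $(\beta_\alpha)_i=\sum_{r=1}^M\alpha_r\langle\phi_i,\phi_{N+r}\rangle$. Define $\widehat K$ and $\widehat\beta_\alpha$ in the same way from the empirical features. With $\mathcal W_B=\{w\in\mathbb R^N:\|w\|_1\le B\}$, let

$$
w^\star_\alpha\in\arg\min_{w\in\mathcal W_B}\ \tfrac12w^\top Kw-\beta_\alpha^\top w,
\qquad
\widehat w_\alpha\in\arg\min_{w\in\mathcal W_B}\ \tfrac12w^\top\widehat Kw-\widehat\beta_\alpha^\top w .
$$

The alignment weight is $\lambda=1$, as in the original theorems. The matrix $\widehat K$ may be singular, and our bounds hold for every choice of $\widehat w_\alpha$. The assumptions are those of Anonymous (2027).

**Assumption 3.1** (Bounded gradients)**.** Every per-example gradient has norm at most $C$, where $C>0$.

**Assumption 3.2** (Population curvature)**.** For the representation in use, $\lambda_{\min}(K)\ge\mu>0$.

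## 4 FINITE-SAMPLE VALUATION BOUNDS

Fix any $m\ge1$ and $\delta\in(0,1)$. For a positive integer $n$, define

$$
\varepsilon_n:=C\sqrt{\frac2m\log\frac{4n}{\delta}} .
$$

**Theorem 4.1** (Score stability for raw gradients)**.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, all $\alpha\in\Delta_M$ satisfy*

$$
\|\widehat w_\alpha-w^\star_\alpha\|\le\frac{C\sqrt N}{\mu}\big[(2B+1)\varepsilon_N+\varepsilon_M\big]
=\widetilde O\!\left(\frac{(B+1)\sqrt N}{\mu\sqrt m}\right), \tag{1}
$$

*where $\widetilde O$ suppresses $C$ and logarithms of $N$, $M$ and $1/\delta$.*

*Remark 4.1.* Thm. B.5 of Anonymous (2027) is Eq. (1) with $\varepsilon_N$ replaced by

$$
\sqrt{\frac{8C^2L}{m}}+\frac{4CL}{3m},\qquad L=\log\frac{2N(d+1)}{\delta},
$$

and with the analogous replacement for $\varepsilon_M$. Since $2(d+1)\ge4$, these quantities exceed $2\varepsilon_N$ and $2\varepsilon_M$. Eq. (1) therefore implies the original bound, and its rate needs no lower bound on $m$. The proof is in Sec. A.2.

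For SignGD, the relevant quantity is the nondecreasing margin function

$$
p(t):=\max_{a\le N+M}\ \frac1d\,\#\{q\le d:\ |(g_a)_q|\le t\}.
$$

**Theorem 4.2** (Score stability for SignGD)**.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, all $\alpha\in\Delta_M$ satisfy*

$$
\|\widehat w_\alpha-w^\star_\alpha\|\le\frac{4(B+1)\sqrt N}{\mu}\,p(\varepsilon_{N+M}). \tag{2}
$$

*Hence the error is $\widetilde O(m^{-1/2})$ whenever $p(t)=O(t)$ as $t\to0$.*

*Remark 4.2.* Thm. B.6 of Anonymous (2027) has the same prefactor but evaluates $p$ at $\tau(\delta)=\varepsilon_{(N+M)d}\ge\varepsilon_{N+M}$. It follows from Eq. (2) by monotonicity. The proof is in Sec. A.3.

## 5 CONCLUSION

Both MT-KMM guarantees follow from one Euclidean bound on the preview errors and one perturbation estimate for the joint Gram matrix of auxiliaries and targets. The representation enters only in the last step, through a bound on an inner product. As in the original analysis, the guarantees concern the continuous scores before top-$k$ selection.

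## A FINITE-SAMPLE ANALYSIS

**Proof sketch.** Lem. A.1 keeps every preview gradient close to its expectation. Lem. A.2 is deterministic and converts feature errors into score errors for all preferences at once. Secs. A.2 and A.3 insert the two representations.

### A.1 Preview Errors and Score Errors

**Lemma A.1** (Concentration of a preview gradient)**.** *Let $X_1,\dots,X_m$ be i.i.d. vectors in $\mathbb R^d$ with $\|X_j\|\le C$, expectation $g$ and sample mean $\widehat g$. For every $t>0$,*

$$
\Pr\big(\|\widehat g-g\|>t\big)\le2e^{-mt^2/(2C^2)} .
$$

*Proof.* Put $c=t/C$. We first show that every fixed vector $y$ and every random vector $X$ with $\|X\|\le c$ satisfy

$$
\mathbb E\cosh\|y+X\|\le e^{c^2/2}\cosh\|y+\mathbb EX\| . \tag{3}
$$

Write $y=rv$ with $r\ge0$ and $\|v\|=1$. Let $s=\langle v,X\rangle/c\in[-1,1]$ and $u=\mathbb Es$. Then

$$
\|y+X\|^2\le r^2+2rcs+c^2=\tfrac{1+s}2(r+c)^2+\tfrac{1-s}2(r-c)^2 .
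$$

The function $\cosh\sqrt x=\sum_{k\ge0}x^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives

$$
\mathbb E\cosh\|y+X\|\le\tfrac{1+u}2\cosh(r+c)+\tfrac{1-u}2\cosh(r-c)
=\tfrac12\big[e^rf(c)+e^{-r}f(-c)\big],
$$

where $f(x)=\tfrac{1+u}2e^x+\tfrac{1-u}2e^{-x}>0$. Since $f(0)=1$, $f'(0)=u$ and $(\log f)''=1-(f'/f)^2\le1$, we have $f(x)\le e^{ux+x^2/2}$ for all real $x$. The last display is therefore at most $e^{c^2/2}\cosh(r+uc)$. This proves Eq. (3), because $r+uc=\langle v,y+\mathbb EX\rangle$.

Now let $\theta=c/C$ and $S_j=\theta\sum_{k\le j}(X_k-g)$, with $S_0=0$. Conditionally on $X_1,\dots,X_{j-1}$, apply Eq. (3) to $y=S_{j-1}-\theta g$ and $X=\theta X_j$. This gives $\mathbb E\cosh\|S_j\|\le e^{c^2/2}\,\mathbb E\cosh\|S_{j-1}\|$, and hence

$$
\mathbb E\cosh\|S_m\|\le e^{mc^2/2}.
$$

If $\|\widehat g-g\|>t$, then $\|S_m\|>mc^2$, so $\cosh\|S_m\|>\tfrac12e^{mc^2}$. By Markov's inequality, this has probability at most $2e^{-mc^2/2}$. □

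At $t=\varepsilon_n$, the bound in Lem. A.1 equals $\delta/(2n)$. By a union bound over the datasets, the event

$$
\max_{a\le N}\|\widehat g_a-g_a\|\le\varepsilon_N,
\qquad
\max_{a>N}\|\widehat g_a-g_a\|\le\varepsilon_M \tag{4}
$$

has probability at least $1-\delta$. This event does not depend on $\alpha$, and the rest of the argument is deterministic.

**Lemma A.2** (From feature errors to score errors)**.** *Let Assumption 3.2 hold. Suppose that, for every $a$ and every population or empirical feature $\psi$,*

$$
|\langle\widehat\phi_a-\phi_a,\psi\rangle|\le\rho_a,
\qquad\text{where }\ \rho_a=\begin{cases}\rho_{\rm aux},&a\le N,\\ \rho_{\rm tar},&a>N.\end{cases}
$$

*Then all $\alpha\in\Delta_M$ satisfy*

$$
\|\widehat w_\alpha-w^\star_\alpha\|\le\frac{\sqrt N}{\mu}\big[(2B+1)\rho_{\rm aux}+\rho_{\rm tar}\big].
$$

*Proof.* Let $G$ and $\widehat G$ be the Gram matrices of all $N+M$ population and empirical features, respectively. Then

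$$
|G_{ab}-\widehat G_{ab}|=|\langle\phi_a-\widehat\phi_a,\phi_b\rangle+\langle\widehat\phi_a,\phi_b-\widehat\phi_b\rangle|\le\rho_a+\rho_b .
$$

Append the targets to the portfolio with weights $-\alpha$. For $x=(w,-\alpha)$, the two objectives are $\frac12x^\top Gx$ and $\frac12x^\top\widehat Gx$, up to terms independent of $w$. They are minimized over the convex set $\mathcal W_B\times\{-\alpha\}$ at $z=(w^\star_\alpha,-\alpha)$ and $\widehat z=(\widehat w_\alpha,-\alpha)$.

The difference $h=\widehat z-z$ is supported on the first $N$ coordinates. Neither objective decreases when its minimizer moves toward the other, so $h^\top Gz\ge0\ge h^\top\widehat G\widehat z$. Therefore

$$
\mu\|h\|^2\le h^\top G(\widehat z-z)\le h^\top(G-\widehat G)\widehat z
\le\|h\|_1\big[2\rho_{\rm aux}\|\widehat w_\alpha\|_1+(\rho_{\rm aux}+\rho_{\rm tar})\|\alpha\|_1\big].
$$

The claim follows from $\|h\|_1\le\sqrt N\|h\|$, $\|\widehat w_\alpha\|_1\le B$ and $\|\alpha\|_1=1$. □

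### A.2 Raw Gradients

*Proof of Thm. 4.1.* Every raw feature has norm at most $C$. On the event in Eq. (4), Cauchy–Schwarz shows that Lem. A.2 applies with $\rho_{\rm aux}=C\varepsilon_N$ and $\rho_{\rm tar}=C\varepsilon_M$. This gives Eq. (1). □

### A.3 SignGD

*Proof of Thm. 4.2.* Let $\varepsilon=\varepsilon_{N+M}$. On the event in Eq. (4), each coordinate of $\widehat g_a$ is within $\varepsilon$ of the corresponding coordinate of $g_a$. Their signs thus agree wherever $|(g_a)_q|>\varepsilon$. So $\widehat\phi_a-\phi_a$ has at most $d\,p(\varepsilon)$ nonzero coordinates, each of magnitude at most $2/\sqrt d$. Every coordinate of a SignGD feature has magnitude at most $1/\sqrt d$, so Lem. A.2 applies with $\rho_{\rm aux}=\rho_{\rm tar}=2p(\varepsilon)$. This gives Eq. (2), and the rate follows from $\varepsilon=\widetilde O(m^{-1/2})$. □
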